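# Acceleration of the Barzilai-Borwein Method by Aperiodic Step-Size Selection for Optimization Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barzilai-Borwein (BB) method offers two step-sizes at every iteration. If the same one is used throughout, the worst-case number of iterations per digit of accuracy is proportional to the condition number $\kappa$, as it is for steepest descent. We show that the choice between the two unmodified step-sizes is enough to lower this order. In the first part, we consider strictly convex quadratic problems in Hilbert spaces. Every periodic selection is shown to need order $\kappa$ iterations per digit. In contrast, an explicit aperiodic selection, fixed in advance, needs $O(\kappa/\sqrt{\log\kappa})$ iterations per digit, and an explicit threshold rule needs $O(\kappa e^{-\sqrt{\log \kappa}})$. Neither rule requires spectral information, and the constants are absolute. In the second part, the bounds are carried over to nonlinear problems near a strong minimizer and, uniformly in the mesh size, to optimal control problems governed by partial differential equations (PDE).

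## 1 Introduction

The gradient method of Barzilai and Borwein [3] costs no more per iteration than steepest descent and is usually much faster. It is often competitive even with conjugate gradients [6]. The worst-case theory has so far shown no such advantage. For strictly convex quadratics, Raydan [15] proved convergence and Dai and Liao [5] proved R-linear convergence. Li and Sun [12] obtained the factor $1-1/\kappa$, where $\kappa$ is the condition number. Recently Yang and Yuan [16] showed that the worst-case factor of either BB rule is exactly $(\kappa-1)/(\kappa+1)$, which is the factor of steepest descent. Their analysis covers Hilbert spaces and, locally, nonlinear problems. Merely linear convergence also occurs on open sets of data [11].

We consider the problem
$$\min_{u\in\mathcal H}\mathcal F(u)$$
in a real Hilbert space $\mathcal H$, and denote the gradient of $\mathcal F$ by $\mathcal G$. With $\mathcal G_k:=\mathcal G(u_k)$, $\mathcal S_{k-1}:=u_k-u_{k-1}$ and $\mathcal Y_{k-1}:=\mathcal G_k-\mathcal G_{k-1}$, the two BB quotients are
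$$\alpha_k^{BB1}:=\frac{(\mathcal S_{k-1},\mathcal Y_{k-1})}{(\mathcal S_{k-1},\mathcal S_{k-1})},\qquad \alpha_k^{BB2}:=\frac{(\mathcal Y_{k-1},\mathcal Y_{k-1})}{(\mathcal S_{k-1},\mathcal Y_{k-1})}.$$
When they are positive we have $\alpha_k^{BB1}\le\alpha_k^{BB2}$, so BB1 gives the longer step. We use the method in the form studied by Azmi and Kunisch [2].

> **Algorithm 1.** Let $u_0\ne u_1$ be given. For $k=1,2,\dots$:
> 1. Stop if $\mathcal G_k=0$.
> 2. Select $\alpha_k\in\{\alpha_k^{BB1},\alpha_k^{BB2}\}$.
> 3. Set $u_{k+1}=u_k-\alpha_k^{-1}\mathcal G_k$.

Azmi and Kunisch proved R-linear convergence in Hilbert spaces for every selection in Step 2, together with a mesh independence principle. They tested BB1, BB2 and their alternation on optimal control problems. For all three, the iteration counts were stable under mesh refinement but grew as the control cost decreased, that is, as $\kappa$ increased. Alternating and adaptive selections are in common use [4, 10, 19]. To our knowledge, however, no selection has been shown to improve the order of the worst-case dependence on $\kappa$. We ask whether the freedom in Step 2, which amounts to one bit per iteration, can do so.

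Our first result is negative for periodic selections. For every selection of period $p$ there is a quadratic problem on which the R-factor is at least $\exp(-2p/(\kappa-1))$ (Theorem 1).

Our main result is that aperiodic selections do improve the order (Theorem 2). We give a threshold rule under which, for every uniformly convex quadratic problem and all initial iterates,
$$\|\mathcal G_k\|\le\epsilon\|\mathcal G_1\|\qquad\text{for all }k\ge C\,\kappa\, e^{-\sqrt{\log\kappa}}\,\log(2/\epsilon).$$
The gain over the sharp bound for BB1 and BB2 exceeds every power of $\log\kappa$. The rule stores one additional scalar and never alters a step-size. A smaller but still unbounded gain is obtained with a single sequence of choices that is the same for all problems. Both bounds hold locally for nonlinear problems (Theorem 3) and uniformly with respect to discretization.

Several earlier ideas enter the construction. The use of short steps to prepare a long one motivates the adaptive methods in [7, 19], and the renewed excitation of high frequencies by long steps is studied in [20]. Nested schedules with increasingly rare long steps appear in [1, 9]. When step lengths can be prescribed freely, the order $\sqrt\kappa$ is attainable on quadratics [14, 18]. In Algorithm 1 they cannot be prescribed, and the main task is to prove that the iteration itself must offer enough long steps. Our bounds remain of the form $\kappa^{1-o(1)}$, and we do not know whether a power of $\kappa$ can be gained. The constants are large, so the results concern the order of complexity and make no claim about performance for moderate $\kappa$.

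Section 2 contains the convergence analysis, first for quadratic and then for general objective functions. Section 3 treats mesh independence, and Section 4 applies the results to PDE-constrained problems. A comparison lemma is proved in the Appendix.

## 2 Convergence Analysis

Throughout, $\log$ is the natural logarithm. The letters $C$ and $c$ denote positive absolute constants unless a dependence is indicated. We write $t_k:=1/\alpha_k$ for the step length. If the algorithm stops, all later gradients are taken to be zero.

### 2.1 Quadratic Functions

Consider
$$\min_{u\in\mathcal H}\ \tfrac12(\mathcal Au,u)-(f,u),\tag{QP}$$
where $f\in\mathcal H$ and $\mathcal A$ is a self-adjoint operator with
$$\delta_{\inf}\|v\|^2\le(\mathcal Av,v)\le\delta_{\sup}\|v\|^2\quad\text{for all }v\in\mathcal H,\qquad \delta_{\inf}>0.\tag{1}$$
We put $\kappa:=\delta_{\sup}/\delta_{\inf}$. Enlarging $\delta_{\sup}$ if necessary, we assume $\kappa\ge3$.

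Let $E$ be the spectral measure of $\mathcal A$, and define
$$d\nu_k(\lambda):=d(E_\lambda\mathcal G_k,\mathcal G_k),\qquad m_i(k):=\int\lambda^i\,d\nu_k(\lambda).$$
Thus $m_0(k)=\|\mathcal G_k\|^2$. Since $\mathcal Y_{k}=\mathcal A\mathcal S_{k}$, all BB quotients lie in $[\delta_{\inf},\delta_{\sup}]$. Since $\mathcal S_k=-t_k\mathcal G_k$ for $k\ge1$, we have
$$d\nu_{k+1}=(1-t_k\lambda)^2d\nu_k,\qquad \alpha^{BB1}_{k+1}=\frac{m_1(k)}{m_0(k)},\qquad\alpha^{BB2}_{k+1}=\frac{m_2(k)}{m_1(k)}.\tag{2}$$

#### 2.1.1 Periodic Selections

For $p=1$, the following statement corresponds to the known two-dimensional example [12, 16]. For $p=2$ it covers the alternating method.

**Theorem 1.** *Let the selection in Algorithm 1 be periodic with period $p$, and let $\delta_{\inf},\delta_{\sup}$ be given. Then there are a problem (QP) of dimension at most $p+1$ satisfying (1) and initial iterates such that*
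$$\lim_{k\to\infty}\|\mathcal G_k\|^{1/k}\ge\exp\Big(-\frac{2p}{\kappa-1}\Big).$$

*Proof.* Put $\sigma_k=0$ if BB1 is selected at iteration $k$, and $\sigma_k=1$ otherwise. Let $D:=[\delta_{\inf},\delta_{\sup}]$, and let $\mathcal P$ be the set of probability measures on $D$ with the weak-\* topology. Extend each $\alpha\in D^p$ periodically, and set
$$q_k(\lambda):=\prod_{i=1}^{k-1}\Big(1-\frac{\lambda}{\alpha_i}\Big),\qquad Q:=q_{p+1}.$$
For $(\alpha,\nu)\in D^p\times\mathcal P$, let $\Phi(\alpha,\nu)$ be the set of all $(\alpha',\nu')\in D^p\times\mathcal P$ with
$$\int Q^2d\nu'=\max_DQ^2,\qquad\int(\lambda-\alpha'_{k+1})\lambda^{\sigma_{k+1}}q_k^2\,d\nu=0\quad(k=1,\dots,p).$$
The equation for $\alpha'_{k+1}$ has exactly one solution in $D$ if $\int q_k^2d\nu>0$. Otherwise every point of $D$ solves it. Hence $\Phi$ has nonempty convex values. Its graph is closed because the defining expressions are jointly continuous. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point, by the Kakutani-Fan-Glicksberg theorem [8].

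Let $(\alpha,\nu)$ be a fixed point, and put $\rho:=\max_D|Q|>0$. On the support of $\nu$ we have $|Q|=\rho$, so no $q_k$ vanishes there. The support consists of endpoints of $D$ and critical points of $Q$. It therefore has at most $p+1$ points.

Let $\mathcal A$ be the diagonal matrix with these points as entries, and let $f=0$. Let $\mathcal G_1$ have the components $\nu(\{\lambda\})^{1/2}$, and put
$$u_1:=\mathcal A^{-1}\mathcal G_1,\qquad u_0:=u_1-q_p(\mathcal A)\mathcal G_1.$$
The equation with $k=p$ shows that the first quotient selected by the algorithm is $\alpha_1$. We have $q_{k+p}^2=\rho^2q_k^2$ on the support of $\nu$. By (2) and induction, the algorithm therefore reproduces the whole periodic sequence $\alpha$, and $\|\mathcal G_{k+p}\|=\rho\|\mathcal G_k\|>0$ for all $k\ge1$.

Finally, define $\theta>0$ by $\cosh\theta=(\kappa+1)/(\kappa-1)$. Then $\theta^2/2\le2/(\kappa-1)$. Since $Q$ has degree $p$ and $Q(0)=1$, the extremal property of the Chebyshev polynomials gives
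$$\rho\ge\frac1{\cosh(p\theta)}\ge e^{-p^2\theta^2/2}\ge e^{-2p^2/(\kappa-1)}.$$
The limit in the statement equals $\rho^{1/p}$. ∎

**Remark 1.** The adaptive rule of [19] selects BB2 whenever $\alpha_k^{BB1}/\alpha_k^{BB2}$ is below a fixed threshold. It also needs order $\kappa$ iterations per digit. To see this, take $\mathcal A=\operatorname{diag}(1,\kappa)$ and $\mathcal S_0=\mathcal G_1=(1,\kappa^{-1/2})^\top$. Along the BB2 iteration we have $\alpha_k=(1+\kappa)/2$, and the ratio of the two quotients is always $4\kappa/(1+\kappa)^2$. For large $\kappa$ the rule never selects BB1, and the convergence factor is $(\kappa-1)/(\kappa+1)$.

#### 2.1.2 Aperiodic Selections

Both of our rules use a nested family of windows. Let $N_1<N_2<\cdots$ be positive integers such that $P_j:=2^{j+1}N_j$ divides $N_{j+1}$. For each level $j\ge1$, divide the positive integers into consecutive blocks of $P_j$ indices.

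- These blocks are the *$j$-periods*.
- The last $N_j$ indices of a $j$-period form a *$j$-window*.
- A window is *maximal* if it is not contained in a window of a higher level.
- An index is *free* if it lies in no window.

For $i>j$, divisibility shows that a $j$-period is either contained in an $i$-window or disjoint from all $i$-windows. Each index lies in finitely many windows. Hence an index that is not free lies in exactly one maximal window. Moreover, if a period contains a free index, then its window is maximal.

At most $2^{-j-1}n$ of the indices $1,\dots,n$ lie in $j$-windows. Summing over $j$, we find that
$$\text{at least }n/2\text{ of the indices }1,\dots,n\text{ are free.}\tag{3}$$

At a free index, either quotient may be selected, in any manner. At the remaining indices we use one of the following rules.

> **Rule A (threshold rule).** Let $N_j:=4^{j^2}$, $\tau_j:=1/(8^jN_j)$ and $\Lambda_k:=\max_{1\le i\le k}\alpha_i^{BB2}$. If $k$ lies in a maximal $j$-window, select BB1 when $\alpha_k^{BB1}\le\tau_j\Lambda_k$, and BB2 otherwise.

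> **Rule B (fixed sequence).** Let $N_j:=2^{15^j}$. Select BB1 at the last index of every maximal window, and BB2 at its other indices.

If, for example, BB1 is selected at all free indices, Rule B is one fixed binary sequence.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Apply Algorithm 1 to (QP) with arbitrary $u_0\neq u_1$, and let $\epsilon\in(0,1]$. Then $\|\mathcal G_k\|\le\epsilon\|\mathcal G_1\|$ holds for all*
$$k\ge C\,\kappa\,e^{-\sqrt{\log\kappa}}\,\log\frac2\epsilon\qquad\text{under Rule A},\tag{4}$$
*and for all*
$$k\ge C\,\frac{\kappa}{\sqrt{\log\kappa}}\,\log\frac\kappa\epsilon\qquad\text{under Rule B}.\tag{5}$$

We prepare the proof with six lemmas. The first two show that the decay of the gradient is governed by the sum of the step lengths. To bound this sum from below, we discount the steps that exceed a cutoff, and then raise the cutoff level by level. If raising it fails to multiply the sum by four, a band of the spectrum has been almost removed from the gradient. In that situation every maximal window of that level contains a very long step. These steps restore the factor four.

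We write $|\mu|$ for the total mass of a measure $\mu$. The proof of the first lemma uses a Lyapunov function for the delayed recursion. It differs from the one in [17], which involves only the two extreme spectral components.

**Lemma 1.** *Let $l<n$, and let $\mu_l,\dots,\mu_n$ be finite nonnegative measures on $[\lambda_-,\lambda_+]\subset(0,\infty)$ with $d\mu_{k+1}=(1-t_k\lambda)^2d\mu_k$, where $t_k>0$. Assume that*
$$t_{k+1}\int\lambda\,d\mu_k\le\tfrac54|\mu_k|\qquad\text{for }l\le k\le n-2.\tag{6}$$
*Then*
$$|\mu_n|\le\Big(\frac{\lambda_+}{\lambda_-}\Big)^7\max_{[\lambda_-,\lambda_+]}(1-t_l\lambda)^2\ \exp\Big(-\frac{\lambda_-}8\sum_{k=l+1}^{n-1}t_k\Big)\,|\mu_l|.$$

*Proof.* We first check that
$$\varphi(x):=(1-x)^8+x^7\big(\tfrac54-x\big)\le\max\big\{1-\tfrac x2,\ \tfrac38\big\}\qquad\text{for }x\ge0.\tag{7}$$

- On $[0,1]$ we have $(1-x)^8\le1-x$ and $x^6(\frac54-x)\le\frac14$. Hence $\varphi(x)\le1-\frac34x$.
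- The maximum of $x^7(\frac54-x)$ is attained at $x=\frac{35}{32}$ and is less than $0.3$. Hence $\varphi\le3^{-8}+0.3<\frac38$ on $[1,\frac43]$.
- For $x\ge\frac43$ we have $(x-1)^2\le x(x-\frac54)$. Hence $(x-1)^8\le x^7(x-\frac54)$ and $\varphi(x)\le0$.

We may assume $\mu_n\neq0$, so that all the measures are nonzero. Put $y_k:=1-t_k\lambda$ and
$$U_k:=\int\lambda^{-7}d\mu_k,\qquad V_k:=\int\lambda^{-7}y_k^4\,d\mu_k,\qquad W_k:=\sqrt{U_kV_k}.$$
Let $l\le k\le n-2$ and $x_0:=t_{k+1}\lambda_-$. Condition (6) gives $x_0\le\frac54$. By (7), we have $\varphi(t_{k+1}\lambda)\le1-x_0/2$ for $\lambda\geq\lambda_-$. Multiplying by $\lambda^{-7}$ and integrating yields
$$\int\lambda^{-7}y_{k+1}^8\,d\mu_k+t_{k+1}^7\int\big(\tfrac54-t_{k+1}\lambda\big)d\mu_k\le e^{-x_0/2}U_k.$$
The second integral is nonnegative by (6). The Cauchy-Schwarz inequality now gives
$$U_{k+1}=\int\lambda^{-7}y_k^2\,d\mu_k\le W_k,\qquad V_{k+1}=\int\lambda^{-7}y_{k+1}^4y_k^2\,d\mu_k\le e^{-x_0/4}W_k.$$
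Consequently $W_{k+1}\le e^{-\lambda_-t_{k+1}/8}W_k$. The assertion follows from this recursion and the bounds
$$\lambda_+^{-7}|\mu_n|\le U_n\le W_{n-1},\qquad W_l\le\lambda_-^{-7}\,(\max y_l^2)\,|\mu_l|.\qquad∎$$

**Lemma 2.** *For every selection in Algorithm 1 and all $1\le l\le n$ up to termination,*
$$\|\mathcal G_n\|\le\kappa^5\exp\Big(-\frac{\delta_{\inf}}{16}\sum_{k=l}^{n-1}t_k\Big)\|\mathcal G_l\|.$$

*Proof.* The case $l=n$ is trivial. By (2) we have $t_{k+1}m_1(k)\le m_0(k)$ for either quotient. Thus Lemma 1 applies to $\mu_k=\nu_k$ on $[\delta_{\inf},\delta_{\sup}]$. Its prefactor is at most $\kappa^9$, since $|1-t_l\lambda|\le\kappa$. Including $t_l\le1/\delta_{\inf}$ in the sum costs a factor $e^{1/8}\le\kappa$. It remains to take square roots. ∎

For a cutoff $H>0$, define the discounted step length
$$\psi_H(t):=\min\{t,\sqrt{Ht}\}.$$
It is nondecreasing in $H$ and satisfies $\min\{t,H\}\le\psi_H(t)\le t$.

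**Lemma 3.** *Let $0<H\le H'$ and $2^{10}/H'\le\lambda\le2^{-10}/H$. Then, for every $t>0$,*
$$|1-t\lambda|\le\exp\Big(\frac\lambda3\big(\psi_{H'}(t)-4\psi_H(t)\big)\Big).$$

*Proof.* Put $x:=t\lambda$. If $x\le1$, use $1-x\le e^{-x}$ and $\psi_{H'}(t)-4\psi_H(t)\ge-3\psi_H(t)\ge-3t$.

If $x>1$, put $z:=\min\{x,32\sqrt x\}$, so that $z\ge\sqrt x$. The bounds on $\lambda$ give $\lambda\psi_{H'}(t)\ge z$ and $\lambda\psi_H(t)\le\sqrt x/32\le z/32$. The exponent is therefore at least $7z/24$. We have
$$\max_{x>1}\Big(\log(x-1)-\frac{7x}{24}\Big)=\log\frac{24}7-\frac{31}{24}<0,$$
and also $\log(x-1)\le\sqrt x$. Together these give $\log(x-1)\le7z/24$. ∎

We next study stretches of the iteration on which the gradient norm changes by at most a fixed power of $\kappa$. The following definition leaves some room in the thresholds, which will be used in Section 2.2. For the same reason, we allow a run of Algorithm 1 to begin at any positive index. This does not affect (2) or Lemma 2.

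**Definition.** Fix the windows of Rule A or those of Rule B. An interval $I=\{k_0,\dots,k_1\}$ of iteration indices of a run on (QP) is a *stagnation interval* if
$$0<\|\mathcal G_k\|\le\kappa^7\|\mathcal G_l\|\qquad\text{for all }k,l\in I,\tag{8}$$
and if there is $\Lambda\in[\delta_{\inf},\delta_{\sup}]$ such that $\alpha_k\le\Lambda$ on $I$ and the corresponding condition below holds.

- *Case A.* Every $k\in I$ that lies in a maximal $j$-window satisfies
$$\alpha_k\le8\tau_j\Lambda,\qquad\text{or}\qquad\alpha_k=\alpha_k^{BB2}\ \text{ and }\ \alpha_k^{BB1}>\tau_j\Lambda/8.\tag{9}$$
- *Case B.* We have $\Lambda=\delta_{\sup}$, and the selections in $I$ obey Rule B.

In Lemmas 4–6 we fix a stagnation interval $I$. Dividing the objective function by $\Lambda$ does not change the iterates, so we assume $\Lambda=1$. Then $t_k\ge1$ on $I$ and $1/\kappa\le\delta_{\inf}\le1\le\delta_{\sup}$. We introduce
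$$K:=2^{20}\log\kappa,\qquad H_j:=\frac{N_j}K,\qquad R_j:=8^{j-1}N_j,$$
$$a_j:=\frac{2^{10}}{H_{j+1}},\qquad b_j:=\frac{2^{-10}}{H_j}=\frac{2^{10}\log\kappa}{N_j}.$$
These quantities are used only in the analysis.

Let $j_0$ be the least integer $j\ge3$ such that $2^j\ge2^{17}K$ in Case A, or $\sqrt{N_j}\ge2^{17}K$ in Case B. Let $J$ be the largest $j$ with $N_j\le\kappa$, and put $J:=0$ if there is none.

We have $N_{j+1}=4\cdot16^jN_j$ in Case A and $N_{j+1}=N_j^{15}$ in Case B. Substitution gives, for $j\ge j_0$ and in both cases,
$$H_j\ge1,\qquad \frac1{N_j}\le b_j\le1,\qquad 4^{j+1-j_0}P_j\le R_j\le H_{j+1}.\tag{10}$$
It also gives
$$10a_j\le\tau_j/8\ \text{ in Case A},\qquad\quad a_j\le2^{-7}N_j^{-29/2}\ \text{ and }\ R_j\le N_j^{3/2}\ \text{ in Case B}.\tag{11}$$

For $k\in I$, set
$$T_j(k):=\sum_{i=k_0}^{k-1}\psi_{H_j}(t_i).$$
We call $k\in I$ *$j$-deficient* if
$$T_{j+1}(k)\le4T_j(k)-H_{j+1}\log\kappa.$$

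**Lemma 4.** *If $j_0\le j<J$ and $k$ is $j$-deficient, then*
$$\int_{(0,b_j]}\lambda\,d\nu_k\le2a_j\,m_0(k).$$

*Proof.* The part of the integral with $\lambda<a_j$ is at most $a_jm_0(k)$. For $a_j\le\lambda\le b_j$, Lemma 3 gives
$$\prod_{i=k_0}^{k-1}(1-t_i\lambda)^2\le\exp\Big(-\frac23\,a_jH_{j+1}\log\kappa\Big)\le\kappa^{-15}.$$
By (2), (8) and $b_j\le1$, the remaining part of the integral is at most $\kappa^{-15}m_0(k_0)\le\kappa^{-1}m_0(k)$. Finally, $a_j\ge1/N_{j+1}\ge1/\kappa$ because $j<J$. ∎

The next lemma is the point at which the difference between the two quotients is used. BB2 gives little weight to the low frequencies. It therefore keeps reducing the high frequencies until BB1 offers a long step.

**Lemma 5.** *Let $j_0\le j<J$. If a maximal $j$-window is contained in $I$ and all its indices are $j$-deficient, then it contains an index $k$ with $t_k\ge R_j$.*

*Proof.* Write $N,a,b$ for $N_j,a_j,b_j$. Let the window be $\{w+1,\dots,w+N\}$, and put $n:=w+N-1$. Suppose that $t_k<R_j$ throughout the window.

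In Case A we have $8\tau_j=1/R_j$, so the second alternative in (9) holds at every index of the window. In both cases, therefore,
$$\alpha_k=\alpha_k^{BB2}\qquad\text{for }w+1\le k\le n.$$

Let $\mu_k$ be the restriction of the measure $\lambda\,d\nu_k$ to $(b,\infty)$. These measures satisfy the recursion of Lemma 1, with $\lambda_-:=\max\{b,\delta_{\inf}\}$ and $\lambda_+:=\delta_{\sup}$.

Call an index $k$ of the window *high* if $m_1(k)>10a\,m_0(k)$. For a high index, Lemma 4 gives
$$|\mu_k|\ge m_1(k)-2a\,m_0(k)\ge\tfrac45m_1(k).\tag{12}$$
If in addition $k<n$, then $t_{k+1}=m_1(k)/m_2(k)$, and hence
$$t_{k+1}\int\lambda\,d\mu_k\le t_{k+1}m_2(k)=m_1(k)\le\tfrac54|\mu_k|.$$
Thus (6) holds at every high index $k<n$.

*Step 1: some index in $\{w+1,\dots,n\}$ is not high.* Otherwise Lemma 1 applies from $w+1$ to $n$. The sum in that lemma has $N-3\ge N/2$ terms, each at least $1$, and $e^{-bN/16}=\kappa^{-64}$. With (12) we obtain
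$$\tfrac45\delta_{\inf}\,m_0(n)\le|\mu_n|\le\kappa^{9-64}|\mu_{w+1}|\le\kappa^{-55}\delta_{\sup}\,m_0(w+1).$$
This gives $m_0(n)\le\kappa^{-53}m_0(w+1)$, which contradicts (8).

Let $\ell$ be the largest index in $\{w+1,\dots,n\}$ that is not high.

*Step 2: Case A.* By (2) and (11), we have $\alpha_{\ell+1}^{BB1}\le10a\le\tau_j/8$. The index $\ell+1$ lies in the window, so this contradicts the second alternative in (9).

*Step 3: Case B.* Here BB1 is selected only at the index $n+1$, so we must control the iteration from $\ell$ to $n$. Put $R:=N^{3/2}\ge R_j$. Since $\delta_{\sup}=1$, we have $|1-t_k\lambda|\le R$ on $[\delta_{\inf},\delta_{\sup}]$ for every $k$ in the window. We claim that
$$|\mu_n|\le N^7R^4|\mu_\ell|\le10a\,N^{13}m_0(\ell).\tag{13}$$
If $n\le\ell+1$, the first inequality is immediate. Otherwise the indices $\ell+1,\dots,n$ are high. We then apply Lemma 1 from $\ell+1$ to $n$, using $\lambda_+/\lambda_-\le1/b\le N$ and $|\mu_{\ell+1}|\le R^2|\mu_\ell|$. The second inequality in (13) holds because $|\mu_\ell|\le m_1(\ell)\le10a\,m_0(\ell)$.

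By Markov's inequality, at least half of the mass of $\nu_\ell$ lies in $(0,20a]$. On this interval, (11) gives
$$\prod_{k=\ell}^{n-1}(1-t_k\lambda)^2\ge1-40aRN\ge\tfrac12.$$
Hence $m_0(n)\ge m_0(\ell)/4$. Combining this with Lemma 4, (13) and (11), we find
$$\alpha_{n+1}=\frac{m_1(n)}{m_0(n)}\le2a+40aN^{13}\le\frac{42}{128}N^{-3/2}<\frac1R.$$
Thus $t_{n+1}>R\ge R_j$, contrary to our assumption. ∎

**Lemma 6.** *Let $\Gamma:=4^{\max\{J-j_0,\,0\}}$. A stagnation interval contains at most $200\,\kappa\log\kappa/\Gamma$ free indices.*

*Proof.* Lemma 2, (8) and $\delta_{\inf}\ge1/\kappa$ imply
$$\sum_{i=k_0}^{k_1-1}t_i\le192\,\kappa\log\kappa.\tag{14}$$
Since $t_i\ge1$, this proves the lemma when $J\le j_0$.

Assume $J>j_0$, and let $F(k)$ be the number of free indices in $\{k_0,\dots,k-1\}$. We show by induction on $j$ that
$$T_j(k)\ge4^{j-j_0}F(k)-N_j\qquad\text{for all }k\in I\text{ and }j_0\le j\le J.\tag{15}$$
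For $j=j_0$ this follows from $\psi_{H_{j_0}}(t_i)\ge\min\{t_i,H_{j_0}\}\ge1$.

Suppose that (15) holds for some $j<J$, and let $k\in I$. The index $k_0$ is not $j$-deficient. Hence there is a largest $k'\in\{k_0,\dots,k\}$ that is not $j$-deficient. For this index,
$$T_{j+1}(k')\ge4T_j(k')-H_{j+1}\log\kappa\ge4^{j+1-j_0}F(k')-4N_j-2^{-20}N_{j+1}.\tag{16}$$

The free indices in $\{k',\dots,k-1\}$ meet at least $(F(k)-F(k'))/P_j$ different $j$-periods. We discard those that contain $k'$ or $k$, of which there are at most two. Each remaining period lies strictly between $k'$ and $k$, so all its indices are $j$-deficient. It also contains a free index, so its window is maximal.

By Lemma 5, each remaining period contains a step with $t_i\ge R_j$. By (10), this step satisfies $\psi_{H_{j+1}}(t_i)\ge R_j$. Using (10) once more, we obtain
$$T_{j+1}(k)-T_{j+1}(k')\ge\Big(\frac{F(k)-F(k')}{P_j}-2\Big)R_j\ge4^{j+1-j_0}\big(F(k)-F(k')\big)-2R_j.\tag{17}$$
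Since $N_j\le R_j\le H_{j+1}\le2^{-20}N_{j+1}$, we have $4N_j+2^{-20}N_{j+1}+2R_j\le N_{j+1}$. Adding (16) and (17) proves (15) for $j+1$.

We now take $j=J$ and $k=k_1$ in (15). From (14), $\psi_{H_J}(t)\le t$ and $N_J\le\kappa$, we get
$$\Gamma F(k_1)\le192\,\kappa\log\kappa+\kappa.$$
The interval $I$ has at most $F(k_1)+1$ free indices, and $\Gamma\le4^J\le N_J\le\kappa$. The assertion follows. ∎

**Proof of Theorem 2.** We first estimate $\Gamma$. Under Rule A we have $J=\lfloor\sqrt{\log_4\kappa}\rfloor$ and $2^{j_0}\le2^{18}K$. Since $\sqrt{\log4}>1.17$, it follows that
$$\Gamma\ge c\,(\log\kappa)^{-2}\,e^{1.17\sqrt{\log\kappa}}.\tag{18}$$
Under Rule B we have $15^{J+1}>\log_2\kappa$ and $15^{j_0}\le C\log K$. Since $\log4/\log15>1/2$, it follows that
$$\Gamma\ge\Big(\frac{c\log\kappa}{\log K}\Big)^{\log4/\log15}\ge c'\sqrt{\log\kappa}\tag{19}$$
with an absolute constant $c'>0$.

Put $e_0:=1$, and let $e_{s+1}$ be the first index $k>e_s$ with $\|\mathcal G_k\|<\|\mathcal G_{e_s}\|/\kappa$. We call $\{e_s,\dots,e_{s+1}-1\}$ the $s$-th *epoch*. By Lemma 2, the gradient norms in this epoch lie between $\kappa^{-1}\|\mathcal G_{e_s}\|$ and $\kappa^5\|\mathcal G_{e_s}\|$. Thus (8) holds on every epoch.

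Under Rule B, every epoch is a stagnation interval, and we put $d:=0$.

Under Rule A, we cut the epochs wherever $\lfloor\log_2(\Lambda_k/\delta_{\inf})\rfloor$ changes. The sequence $\Lambda_k$ is nondecreasing, so there are at most $d:=\log_2\kappa$ cuts in the entire run. On each piece, let $\Lambda$ be the largest value of $\Lambda_k$. Then $\alpha_k\le\Lambda_k\le\Lambda\le2\Lambda_k$, and Rule A implies (9). Hence every piece is a stagnation interval.

Suppose that $\mathcal G_k\ne0$ and that $k$ belongs to the $s$-th epoch. The indices $1,\dots,k$ are covered by at most $s+1+d$ stagnation intervals. By (3), Lemma 6 and Lemma 2,
$$\frac k2\le(s+1+d)\,\frac{200\,\kappa\log\kappa}\Gamma,\qquad\|\mathcal G_k\|\le\kappa^{5-s}\|\mathcal G_1\|.$$
Consequently $\|\mathcal G_k\|\le\epsilon\|\mathcal G_1\|$ whenever
$$k\ge\frac{400\,\kappa}\Gamma\Big((6+d)\log\kappa+\log\frac1\epsilon\Big).\tag{20}$$
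Inserting (19) gives (5). Inserting (18) gives (4), because $(\log\kappa)^4e^{-0.17\sqrt{\log\kappa}}$ is bounded. ∎

**Remark 2.** In terms of R-factors, Theorem 2 gives
$$\limsup_{k\to\infty}\|\mathcal G_k\|^{1/k}\le\exp\Big(-\frac{e^{\sqrt{\log\kappa}}}{C\kappa}\Big)\quad\text{and}\quad\limsup_{k\to\infty}\|\mathcal G_k\|^{1/k}\le\exp\Big(-\frac{\sqrt{\log\kappa}}{C\kappa}\Big)$$
for Rules A and B, respectively. By Theorem 1, each rule outperforms any given periodic selection in the worst case, by a factor that tends to infinity with $\kappa$.

**Remark 3.** Fix $j_1\ge1$ and omit all windows of level $j<j_1$. The proof remains valid with $\max\{j_0,j_1\}$ in place of $j_0$, and $C$ then depends on $j_1$. The remaining windows contain at most a fraction $2^{-j_1}$ of the iterations. Hence any selection strategy, for example pure BB1, acquires the bound (4) once it is overruled on a suitable, arbitrarily small fraction of the iterations.

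### 2.2 General Objective Function

Let $\mathcal G(u^*)=0$, and let $\mathcal B_r(u^*)$ be the open ball of radius $r\in(0,\infty]$ around $u^*$. We assume that there is a self-adjoint operator $\mathcal A$ satisfying (1) such that
$$\|\mathcal G(u)-\mathcal G(v)-\mathcal A(u-v)\|\le\eta\,\delta_{\inf}\|u-v\|\qquad\text{for all }u,v\in\mathcal B_r(u^*).\tag{21}$$
If $\mathcal F$ is twice continuously Fréchet differentiable near $u^*$ and its Hessian $\mathcal A$ at $u^*$ satisfies (1), then (21) holds for any given $\eta>0$ once $r$ is small enough. The initial iterates are required to satisfy
$$u_0\ne u_1,\qquad u_0,u_1\in\mathcal B_\zeta(u^*),\qquad\zeta:=\frac r{16\kappa^6}.\tag{22}$$

As in [2, 13, 16], we compare the iteration with a quadratic model over a bounded number of steps. Given an index $e\ge1$, consider the quadratic problem with gradient $\hat{\mathcal G}(u):=\mathcal G_e+\mathcal A(u-u_e)$. We run Algorithm 1 on it, beginning at the index $e$ with the iterates $u_{e-1},u_e$. At each index we make the same choice between BB1 and BB2 as in the nonlinear run. Quantities belonging to this model run carry a hat.

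**Lemma 7.** *For every $\kappa\ge3$ there is $\eta=\eta(\kappa)>0$ such that (21) and (22) imply the following, for every selection. Suppose that $u_{e-1}\neq u_e$ lie in $\mathcal B_r(u^*)$ and that $0<\|\mathcal G_e\|\le\|\mathcal G_1\|$. Let $\mathcal E$ be the maximal interval of indices beginning at $e$ on which $\|\mathcal G_k\|\ge\|\mathcal G_e\|/\kappa$. Then $\mathcal E$ is finite, and for $k\in\mathcal E$ and $i=1,2$,*
$$u_{k+1}\in\mathcal B_r(u^*),\qquad\|\mathcal G_k-\hat{\mathcal G}_k\|\le\frac{\|\mathcal G_e\|}{2\kappa},\qquad\frac12\le\frac{\hat\alpha_k^{BBi}}{\alpha_k^{BBi}}\le2.$$

*Proof.* See the Appendix. ∎

**Theorem 3.** *Assume (21) with $\eta=\eta(\kappa)$, and assume (22). Then Algorithm 1 with Rule A or Rule B is well defined and its iterates remain in $\mathcal B_r(u^*)$. The conclusions of Theorem 2 hold, again with an absolute constant $C$.*

*Proof.* Define the epochs as in the proof of Theorem 2. By induction, Lemma 7 applies to each of them. On an epoch beginning at $e$, Lemmas 2 and 7 give
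$$\frac{\|\mathcal G_e\|}{2\kappa}\le\|\hat{\mathcal G}_k\|\le\kappa^5\|\mathcal G_e\|,\qquad\|\mathcal G_k\|\le\kappa^6\|\mathcal G_e\|.$$
Thus the model run satisfies (8). Under Rule B, each epoch is therefore a stagnation interval of its model run.

Under Rule A, Lemma 7 shows that $\Lambda_k\in[\delta_{\inf}/2,2\delta_{\sup}]$. After at most $d:=2+\log_2\kappa$ cuts in total, $\Lambda_k$ varies by at most a factor two on each piece of an epoch. Let $\Lambda'$ be its maximum on such a piece, and put $\Lambda:=\min\{2\Lambda',\delta_{\sup}\}$. On this piece,
$$\Lambda\in[\delta_{\inf},\delta_{\sup}],\qquad\hat\alpha_k\le\Lambda,\qquad\Lambda/4\le\Lambda_k\le2\Lambda.$$
Let $k$ be an index of the piece that lies in a maximal $j$-window. If BB1 is selected, then $\hat\alpha_k\le2\tau_j\Lambda_k\le4\tau_j\Lambda$. If BB2 is selected, then $\hat\alpha_k=\hat\alpha_k^{BB2}$ and $\hat\alpha_k^{BB1}>\tau_j\Lambda_k/2\ge\tau_j\Lambda/8$. Hence the model run satisfies (9), and the piece is one of its stagnation intervals.

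Lemma 6 now bounds the number of free indices in every piece. The counting argument in the proof of Theorem 2 yields (20) with $7+d$ in place of $6+d$. The bounds (4) and (5) follow as before. ∎

Only the admissible perturbation $\eta$ and the size of the neighbourhood are affected by the comparison argument. For large $\kappa$, the local R-factors in Theorem 3 lie below $(\kappa-1)/(\kappa+1)$, which is the sharp local factor for each of the two fixed rules [16].

## 3 Mesh Independence Principle

Let $\{\mathcal H^h\}_{h>0}$ be finite-dimensional Hilbert spaces with norms $\|\cdot\|_h$, and let $\mathcal G^h:\mathcal H^h\to\mathcal H^h$ be approximations of $\mathcal G$. Algorithm 1 is applied to $\mathcal G^h$ with the inner product of $\mathcal H^h$. Following [2], we set
$$k_h^*(\epsilon):=\min\{k\ge1:\|\mathcal G_k^h\|_h<\epsilon\}.$$
Section 2.2 did not use the fact that $\mathcal G$ is a gradient. Hence $\mathcal G^h$ need not be the gradient of a discrete objective function.

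**Corollary 1.** *Suppose that every $\mathcal G^h$, with its initial iterates, satisfies the assumptions of Theorem 3, where $\delta_{\inf}$, $\delta_{\sup}$ and $r$ do not depend on $h$. Suppose also that $\|\mathcal G_1^h\|_h\le M$ for all $h$. Then, under Rule A,*
$$k_h^*(\epsilon)\le1+C\,\kappa\,e^{-\sqrt{\log\kappa}}\,\log\frac{4M}\epsilon\qquad\text{for all }h>0\text{ and }\epsilon\in(0,M].$$

*Proof.* Apply Theorem 3 in $\mathcal H^h$ with the relative tolerance $\epsilon/(2M)$. Neither $C$ nor $\eta(\kappa)$ depends on the space. ∎

The principle proved in [2] compares $k_h^*(\epsilon)$ with the iteration count for the continuous problem, for $h$ below a bound that depends on $\epsilon$. Corollary 1 does not compare the two counts. It gives an explicit upper bound that holds for all meshes and tolerances at once.

## 4 Application to Optimal Control Problems with PDEs

After elimination of the state, a linear-quadratic optimal control problem takes the form
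$$\min_{u\in\mathcal H}\ \frac12\|\mathcal Lu-z\|_{\mathcal X}^2+\frac\beta2\|u\|^2.\tag{LS}$$
Here $\mathcal L$ is a bounded operator into a Hilbert space $\mathcal X$, and $\beta\in(0,\frac12]$ is the control cost. Dirichlet control of the Poisson equation and Neumann control of the wave equation are of this form [2, Section 4]. The Hessian is $\mathcal L^*\mathcal L+\beta\mathcal I$.

Consider discretizations of the same form whose operators satisfy $\|\mathcal L^h\|\le c_{\mathcal L}$ for all $h$, where we may take $c_{\mathcal L}\ge1$. Then (1) holds on every mesh with $\delta_{\inf}=\beta$ and $\delta_{\sup}=1+c_{\mathcal L}^2$, and (21) holds with $r=\infty$. For arbitrary initial iterates with $\|\mathcal G_1^h\|_h\le M$, Corollary 1 gives
$$\sup_{h>0}k_h^*(\epsilon)\le C(c_{\mathcal L})\,\beta^{-1}e^{-\sqrt{\log(1/\beta)}}\,\log\frac{4M}\epsilon\qquad\text{for }\epsilon\in(0,M].$$

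No periodic selection satisfies such a bound on the whole class (LS). Indeed, take $\delta_{\inf}=\beta$ and $\delta_{\sup}=1+\beta$ in Theorem 1. The resulting problem has the form (LS), with $z=0$ and $\mathcal L=(\mathcal A-\beta\mathcal I)^{1/2}$ of norm at most one. Its R-factor is at least $e^{-2p\beta}$.

For distributed control of the viscous Burgers equation, the reduced objective function is twice continuously differentiable [2, Section 4.3]. Theorem 3 therefore applies near every local minimizer at which its Hessian is uniformly positive.

## Appendix: Proof of Lemma 7

After scaling, we may assume $\delta_{\inf}=1$ and $\delta_{\sup}=\kappa$. We require $\eta\le1/10$. For $v\ne0$, put
$$\rho_1(v):=\frac{(v,\mathcal Av)}{(v,v)},\qquad\rho_2(v):=\frac{(\mathcal Av,\mathcal Av)}{(v,\mathcal Av)}.$$
These functions take values in $[1,\kappa]$ and are invariant under scaling of $v$. On the set $\{\|v\|\ge1/(2\kappa)\}$ they are Lipschitz continuous, with a constant that depends only on $\kappa$.

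Let $u_{k-1}\ne u_k$ lie in $\mathcal B_r(u^*)$. By (21), the vector $\xi:=\mathcal Y_{k-1}-\mathcal A\mathcal S_{k-1}$ satisfies
$$\|\xi\|\le\eta\|\mathcal A\mathcal S_{k-1}\|,\qquad|(\xi,\mathcal S_{k-1})|\le\eta\,(\mathcal S_{k-1},\mathcal A\mathcal S_{k-1}).$$
It follows that, for $i=1,2$,
$$\Big|\frac{\alpha_k^{BBi}}{\rho_i(\mathcal S_{k-1})}-1\Big|\le4\eta,\qquad\text{and in particular}\qquad\alpha_k\ge\tfrac12.\tag{23}$$
If $u_{k+1}$ also lies in the ball, then (21) and (23) give
$$\|\mathcal G_{k+1}-(\mathcal I-t_k\mathcal A)\mathcal G_k\|\le2\eta\|\mathcal G_k\|.\tag{24}$$
Taking $v=u^*$ in (21), we also obtain
$$\tfrac12\|u-u^*\|\le\|\mathcal G(u)\|\le2\kappa\|u-u^*\|\qquad\text{for }u\in\mathcal B_r(u^*).\tag{25}$$

Put
$$n_0:=\lceil112\,\kappa\log\kappa\rceil,\qquad \Delta_k:=\max_{e\le l\le k}\frac{\|\mathcal G_l-\hat{\mathcal G}_l\|}{\|\mathcal G_e\|}.$$
We argue by induction over $k\in\mathcal E$ with $k\le e+n_0$. The hypothesis is that $u_{e-1},\dots,u_k$ lie in the ball and that $\Delta_k\le1/(2\kappa)$. It holds for $k=e$, since $\Delta_e=0$.

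Under this hypothesis, Lemma 2 and the definition of $\mathcal E$ show that, for $e\le l\le k$, both $\|\mathcal G_l\|$ and $\|\hat{\mathcal G}_l\|$ lie between $\|\mathcal G_e\|/(2\kappa)$ and $2\kappa^5\|\mathcal G_e\|$. In particular, neither run has stopped. By (22), (23) and (25),
$$\|u_{k+1}-u^*\|\le4\|\mathcal G_k\|\le8\kappa^5\|\mathcal G_1\|\le16\kappa^6\|u_1-u^*\|<r.$$

For $k=e$, both runs form their quotients from $\mathcal S_{e-1}$. For $k>e$, the vectors $\mathcal S_{k-1}$ and $\hat{\mathcal S}_{k-1}$ are multiples of $\mathcal G_{k-1}$ and $\hat{\mathcal G}_{k-1}$, respectively. Hence (23), (24) and the Lipschitz continuity of $\rho_i$ give
$$|\alpha_k^{BBi}-\hat\alpha_k^{BBi}|\le L(\Delta_k+\eta),\qquad \Delta_{k+1}\le L(\Delta_k+\eta),$$
where $L\ge1$ depends only on $\kappa$. Iterating the second inequality yields $\Delta_k+\eta\le(2L)^{k-e}\eta$.

We now choose $\eta$ so small that $(2L)^{n_0+1}\eta\le1/(2\kappa)$. Then $\Delta_{k+1}\le1/(2\kappa)$, which completes the induction. Moreover, $|\alpha_k^{BBi}-\hat\alpha_k^{BBi}|\le\frac12\le\frac12\hat\alpha_k^{BBi}$, which gives the asserted bounds on the ratio of the quotients.

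Finally, suppose that $e+n_0\in\mathcal E$. All step lengths of the model run are at least $1/\kappa$, so Lemma 2 gives $\|\hat{\mathcal G}_{e+n_0}\|\le\kappa^{-2}\|\mathcal G_e\|$. Since $\kappa\ge3$, we conclude that
$$\|\mathcal G_{e+n_0}\|\le\Big(\frac1{\kappa^2}+\frac1{2\kappa}\Big)\|\mathcal G_e\|<\frac{\|\mathcal G_e\|}\kappa.$$
This contradicts the definition of $\mathcal E$. Hence $\mathcal E$ is finite, and the induction covers all of it. ∎
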